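\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb}
\newcommand{\tab}{\hspace{.1in}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof }}{\hfill$\Box$\vspace{.1in}}

\begin{document}
\title{Perfect Sampling of the Move Ahead 1 Distribution\\ in Linear Time for All Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stationary distribution of a self-organizing list under the Move Ahead~1 rule is known only up to a normalizing constant, the permanent of a Vandermonde matrix. Fill and Huber found experimentally that for geometric request probabilities it can be sampled exactly in linear time, with a constant depending on the ratio. We show that it can be sampled exactly in expected linear time for \emph{every} sorted vector of request probabilities, with one absolute constant. The same bound follows for the Mallows model with Spearman's distance at every temperature, and for Bradley--Terry tournaments conditioned to be transitive. The proof rests on a decay of correlation theorem that needs no assumption on the weights, and on a short summary of a permutation that can be sampled exactly in sublinear time after one pass over the input.
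\end{abstract}

\section{Introduction}

Suppose that $n$ items are kept in a list and that item $i$ is requested with probability $p_i>0$, independently of the past. The Move Ahead~1 (MA1) rule exchanges each requested item with its predecessor. If $\sigma(t)$ denotes the item in position $t$, the stationary distribution~\cite{hendricks} is
$$
\pi(\sigma)\ \propto\ \prod_{t} p_{\sigma(t)}^{\,n-t}\ \propto\ \exp\Big\{\sum_t t\,\theta_{\sigma(t)}\Big\},
\qquad \theta_i:=-\ln p_i .
$$

Fill and Huber~\cite{fh} introduced the randomness recycler in order to draw exact samples in linear time, below the $n\ln n$ cost typical of Markov chains. MA1 was the one application for which they had no theoretical bound. Their experiments suggested linear time for $p_i\propto r^i$, with a constant that varies with $r$. The wish to sample from $\pi$ regardless of the weights later led Fill to his spectral gap conjecture~\cite{fill}. We determine the optimal order of the running time for all weights.

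\begin{thm}\label{THM:main}
There is an algorithm that, given any $p_1\ge\cdots\ge p_n>0$, returns a permutation with distribution exactly $\pi$ in expected time $O(n)$. The implied constant does not depend on the weights.
\end{thm}

Time is measured in the real number model customary in random variate generation~\cite{devroye}. Arithmetic, comparisons, $\exp$, $\ln$, array access, rounding a number of polynomial size, and drawing a uniform variate each cost one unit. Unsorted weights must be sorted first. The algorithm is not the one tested in~\cite{fh}. It is not interruptible, and its constant is far too large for practical use.

The difficulty is that the typical displacement of an item can be anything between $0$ and order $n$, and can change abruptly along the list. We measure the effective length of a list by its \emph{span}. A list of large span can be cut into two independent lists by working near the cut. A list of small span is described by a small table of counts. We sample that table and then expand it into a permutation. Polynomial losses in the size of the table are harmless, because this part of the computation takes sublinear time.

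In the next section we treat nearly equal weights and review earlier work. Section~\ref{SEC:B} proves decay of correlation. Section~\ref{SEC:S} handles lists of small span, and Section~\ref{SEC:G} gives the general procedure. Applications appear in Section~\ref{SEC:A}.

\section{Nearly Equal Weights}

We begin with an easy case that will also serve as a subroutine. Let $H$ be a square matrix with entries in $[1-\eta,1]$, where $0<\eta\le0.1$. Match its rows to its columns with probability proportional to the product of the matched entries. The following procedure finds the partner of one column. Partners of rows are found by transposing $H$.

\begin{center}
\begin{tabular}{|l|}
\hline
{\bf Partner of Column $s$}\\ \\
{\bf Choose} a row $r_0$ uniformly\\
{\bf Repeat}\\
\tab {\bf Choose} a row $r$ uniformly\\
\tab {\bf Return} $r$ with probability $(1-\eta)^3$\\
\tab {\bf If} $r=r_0$, {\bf set} $\rho\leftarrow(1-\eta)H_{rs}$\\
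\tab {\bf Else}\\
\tab\tab {\bf Find} recursively the partner $s'$ of $r$ when $r_0$ and $s$ are deleted\\
\tab\tab {\bf Set} $\rho\leftarrow(1-\eta)H_{rs}H_{r_0s'}/H_{rs'}$\\
\tab {\bf Return} $r$ with probability $[\rho-(1-\eta)^3]/[1-(1-\eta)^3]$\\
\hline
\end{tabular}
\end{center}

\begin{lem}\label{LEM:partner}
The output has the correct distribution. The total number of iterations, including recursive ones, has mean $O(1)$ and exceeds $k$ with probability at most $(12\eta)^{k/2}$.
\end{lem}

\begin{proof}
Note that $(1-\eta)^3\le\rho\le1$. Let $h_r$ be the permanent of $H$ without row $r$ and column $s$. Expand $h_r$ along row $r_0$ and $h_{r_0}$ along row $r$. By induction on the size of $H$, this gives $\E[H_{r_0s'}/H_{rs'}]=h_r/h_{r_0}$. Hence $r$ is accepted with probability $(1-\eta)H_{rs}h_r/h_{r_0}$, which is proportional to the desired probability.

Each iteration gives rise to at most two others, and to none with probability at least $1-3\eta$. Since $6\eta<1$ the mean is bounded. For more than $k$ iterations to occur, at least $k/2$ of the first $k$ must have offspring, which gives the tail bound.
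\end{proof}

By deleting matched pairs as they are found, we sample the whole matching in linear expected time. If $n(\theta_n-\theta_1)\le0.1$, the choice $H_{it}=e^{-t(\theta_n-\theta_i)}$ therefore proves Theorem~\ref{THM:main}. The device of making a recursive call only when a cheap test fails comes from Huber~\cite{prar} and Anand and Jerrum~\cite{aj}.

\subsection{Markov chain approaches}

Coupling from the past for MA1 is discussed in~\cite{fh}, where rapid mixing is reported only for geometric weights with $r<0.2$. Greaves and Zhu~\cite{gz} recently proved Fill's conjecture, so the heat bath chain on adjacent transpositions has relaxation time $O(n^3)$ for all weights. With the reduction of G\"obel, Liu, Manurangsi, and Pappik~\cite{glmp}, this gives exact samples in expected time $O(n^3\ln(1/\min\pi))$. General algorithms for the permanent also apply~\cite{jsv}, and now approximate it in time $\widetilde O(n^3)$~\cite{cgvy}. For geometric weights, Zhong~\cite{zhong} studies a hit and run chain, and Alimohammadi and Asgari~\cite{aa} sample approximately by truncating to a band.

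We use two ideas from this work. The proof of Theorem~\ref{THM:block} starts from the argument of Greaves and Zhu, and keeps positive terms that are not needed for the gap conjecture. As in~\cite{glmp}, we correct an approximate sample by a slow computation that is performed very rarely.

\section{Barriers and Decay of Correlation}\label{SEC:B}

From now on $n$ is a sufficiently large parameter, and a \emph{list} has $m\le n$ items with $\theta_1\le\cdots\le\theta_m$. We name items by their ranks. Put $Z:=1/\pi(\mathrm{id})$. The letters $C$ and $c$ denote positive absolute constants whose values may change.

Let $S_t$ be the set of items in the first $t$ positions. Given $S_t$, the two parts of $\sigma$ are independent and have the MA1 distributions of their items. In particular $(S_t)$ is a Markov chain. Exchanging two items shows that
\begin{equation}\label{eq:mono}
\pi(i\in S_t)\ \text{ is nonincreasing in } i.
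\end{equation}
Reversing the positions and negating $\theta$ gives a mirror image of every statement below.

\subsection{The scale of a list}

A \emph{barrier} is an interval $[i,j]$ of ranks with $(j-i+1)(\theta_j-\theta_i)>1$. The \emph{span} of a list is the largest number of disjoint barriers. A largest family can be found greedily from either end, with one binary search per barrier. Deleting items does not increase the span, and the span of two adjacent intervals is at most one more than the sum of their spans. Working from the left, divide the ranks into maximal intervals that are not barriers, and call these \emph{cells}. Any two consecutive cells together contain a barrier.

A permutation is \emph{$\Lambda$-tame} if no transposition multiplies its weight by more than $e^\Lambda$. An item and position pair $(i,t)$ is \emph{$\Lambda$-admissible} if
$$
|\theta_i-\theta_j|\,(|j-t|+1)\le\Lambda\quad\text{for all $j$ between $t$ and $i$, inclusive.}
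$$
Set $\theta_j=-\infty$ for $j<1$ and $\theta_j=\infty$ for $j>m$. The \emph{scale} $w(t)$ is the least positive integer $w$ with $w(\theta_{t+w}-\theta_{t-w})\ge1$. (Mizgerd~\cite{mizgerd} uses a related adaptive scale on the $\theta$ axis.) For $h\ge100$, the \emph{$h$-mesh} has nodes
$$
t_0=0,\qquad t_{j+1}=t_j+\lceil w(t_j+1)/h\rceil,\qquad t_N=m,
$$
and intervals $(t_j,t_{j+1}]$.

\begin{lem}\label{LEM:geo}
(a) The permutations that are not $\Lambda$-tame have probability at most $n^2e^{-\Lambda}$. All pairs $(\sigma(t),t)$ of a tame permutation are admissible.

(b) If $(i,t)$ is admissible, the ranks between $t$ and $i$ have span at most $(\Lambda+1)(1+\log_2n)$.

(c) The function $w$ is $1$-Lipschitz, and $\theta$ varies by at most $2/w(t)$ on the ranks within $w(t)-1$ of $t$. An item $i$ that is admissible at some position $s\le t$ has $\theta_i\le\theta_t+(\Lambda+2)/w(t)$.

(d) The first and last mesh intervals are single positions, and $w$ varies by a bounded factor on any two adjacent mesh intervals. No mesh interval contains a barrier, and each cell meets $O(h\ln n)$ mesh intervals.
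\end{lem}

\begin{proof}
(a) Map each permutation that is not tame to a neighbor more than $e^\Lambda$ times as heavy. An image has fewer than $n^2$ preimages. Next, if $\sigma(t)=i$ and $t\le j<i$, some item of rank at most $j$ lies beyond position $j$. Exchanging it with $i$ multiplies the weight by at least $\exp\{(\theta_i-\theta_j)(j+1-t)\}$.

(b) The ranks $j$ with $2^k\le|j-t|+1<2^{k+1}$ number at most $2^k$, and $\theta$ varies on them by at most $\Lambda2^{-k}$. They therefore contain at most $\Lambda$ disjoint barriers.

(c) The first two claims follow from the definition and minimality of $w$. For the third, if $i\ge t+w(t)$, use admissibility with $j=t+w(t)-1$.

(d) All but the last claim follow from (c) and $w(t)\le\min(t,m+1-t)$. Also $w(t)$ exceeds the distance from $t$ to the nearer end of its cell. Thus the sum of $1/w(t)$ is $O(\ln n)$ over a cell, while it is at least $c/h$ over a mesh interval.
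\end{proof}

The next lemma lets us ignore permutations that are not tame. They can be produced afterwards by recycling a sample of the others.

\begin{lem}\label{LEM:recycle}
Let $\mathcal G$ contain all $(100\ln n)$-tame permutations, and suppose that membership in $\mathcal G$ can be tested in time $O(n^2)$. Then we can sample from $\pi$ by independent attempts, each of which uses one sample from $\pi(\cdot\mid\mathcal G)$, takes $O(1)$ further expected time, and succeeds with probability at least $1-n^{-4}$.
\end{lem}

\begin{proof}
For $\sigma\notin\mathcal G$, let $f(\sigma)$ result from the first transposition that multiplies the weight by more than $n^{100}$. Let $K(\tau,\sigma)=\pi(\sigma)/\pi(\tau)$ if $\sigma\notin\mathcal G$ and $f(\sigma)=\tau$, and let $K(\tau,\sigma)=0$ otherwise. Then $\pi=\pi1_{\mathcal G}+\pi K$ and $K$ is nilpotent, so $\pi=\sum_{k\ge0}(\pi1_{\mathcal G})K^k$.

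Draw $\tau$ from $\pi(\cdot\mid\mathcal G)$. With probability $1-n^{-4}$, output $\tau$. Otherwise apply a uniform transposition to obtain $\sigma$. With probability $n^4\binom m2K(\tau,\sigma)\le1$, repeat the last two instructions with $\sigma$ in place of $\tau$; otherwise the attempt fails. The output measure is $(1-n^{-4})\sum_k\pi(\cdot\mid\mathcal G)K^k$, which is proportional to $\pi$.
\end{proof}

\subsection{A variance inequality}

Let $\ln n\le\Lambda\le n$. Take the $\Lambda^2$-mesh and put $I_j=(t_{j-1},t_{j+1}]$ for $0<j<N$. Write $\Var_j$ for variance conditional on $\sigma$ outside $I_j$.

\begin{thm}\label{THM:block}
For every list and every function $\phi$ of $\sigma$,
$$
\Var\phi\le\Lambda^C\sum_j\E\Var_j\phi+n^Ce^{-\Lambda/2}\|\phi\|_\infty^2 .
$$
\end{thm}

\begin{proof}
We work in $L^2(\pi)$. Let $E_{s,t}f$ be $f$ minus its conditional mean given $\sigma$ outside $\{s,t\}$. This is an orthogonal projection. Put $E_r=E_{r,r+1}$ and $\mathcal L=\sum_{r=1}^{m-1}E_r$.

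\emph{Step 1: three items.}
Suppose first that $m=3$, and let $p_{ij}=p_i/(p_i+p_j)$. The operators $I-E_1$ and $I-E_2$ condition on the last and on the first item. The cosines of the angles between their ranges are the singular values of the matrix with zero diagonal and $(i,k)$ entry $\sqrt{p_{ij}p_{jk}}$, where $j$ is the third item. Its largest singular value is $1$. Its determinant is
$$
\kappa^2:=p_{12}p_{23}p_{31}+p_{21}p_{32}p_{13}
=\Big(4\prod_{i<j}\cosh\tfrac{\theta_i-\theta_j}2\Big)^{-1},
$$
and the sum of the squares of its entries is $1+2\kappa^2$. Both remaining singular values therefore equal $\kappa$, in agreement with~\cite{fill}. Decomposing the two projections into invariant lines and planes gives
$\langle E_1f,E_2f\rangle\ge-\kappa\|E_1f\|\|E_2f\|$.
Moreover $2\kappa\le1-V$, where $V:=\min\{1,(\theta_3-\theta_1)^2\}/20$.

For general $m$, let $V_r(\sigma)$ be this quantity for the items in positions $r,r+1,r+2$. Given $f$, put $g_r=E_rf$, $g_0=g_m=0$, $u_r=\|g_r\|$, and
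$$
J_r=\tfrac12(u_r^2+u_{r+1}^2)+2\langle g_r,g_{r+1}\rangle,
\qquad
F_r=\sum_{|s-r|\ge2}\|E_sg_r\|^2 .
$$
If $|s-r|\ge2$, then $E_r$ and $E_s$ commute and $\langle g_r,g_s\rangle=\|E_sg_r\|^2$. Hence
\begin{equation}\label{eq:square}
\|\mathcal Lf\|^2=\sum_r(J_r+F_r).
\end{equation}
Applying the three item bound conditionally, and then the Cauchy--Schwarz inequality, gives
\begin{equation}\label{eq:J}
J_r\ge\tfrac12\E[V_r(g_r^2+g_{r+1}^2)]\quad(1\le r\le m-2),
\qquad
J_r\ge\tfrac12(u_r-u_{r+1})^2 .
\end{equation}
The second bound yields $\|\mathcal Lf\|^2\ge(1-\cos\frac\pi m)\sum_ru_r^2$. So $\mathcal L$ has spectral gap at least $2/m^2$, as shown in~\cite{gz}.

\emph{Step 2: a Hardy inequality.}
We claim that for $0<t<m$,
\begin{equation}\label{eq:hardy}
u_t^2\le\Lambda^Cw(t)\sum_{|r-t|\le\Lambda^3w(t)}(J_r+F_r)+Cne^{-\Lambda/2}\|f\|_4^2 .
\end{equation}
By~(\ref{eq:J}), $u_t^2\le2u_r^2+4|t-r|\sum J_s$, where $s$ runs between $r$ and $t$. If $t$ is within $\Lambda^3w(t)/2$ of $0$ or $m$, this proves the claim. Assume that it is not. It suffices to find $r$ within $8w(t)$ of $t$ for which $u_r^2$ obeys the bound.

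Start at $t$, and move from $s$ to $s'$ whenever $|s'-s|\le3w(s)$ and $w(s')<w(s)/2$. We stop at a point $t^*$ within $6w(t)$ of $t$. Its scale $w:=w(t^*)$ is at most $w(t)$, and every point within $3w$ of $t^*$ has scale at least $w/2$. Put
$$
k=\lfloor w/\Lambda\rfloor,\qquad \gamma=1/(3\Lambda w),\qquad \ell=\lceil4\Lambda^2w\rceil .
$$
The interval $[t^*-w,t^*+w]$ is covered by at most $3\Lambda$ steps of length $k+1$, and $\theta$ increases by at least $\gamma$ over one of them. Thus there are $k+1$ values of $r$, all within $w+k$ of $t^*$, with $\theta_{r+k+1}-\theta_{r-k}\ge\gamma$. Fix such an $r$. Call ranks $\le r-k$ \emph{low} and ranks $\ge r+k+1$ \emph{high}.

Condition on everything except the order within the left window $[r-\ell,r-1]$ and the order within the right window $[r+2,r+\ell+1]$. Suppose that some $\Lambda$-tame permutation is consistent with the conditioning. By admissibility, no low item lies beyond the right window and no high item lies before the left window. Let $\mathcal A$ be the event that $\theta_{\sigma(\cdot)}$ varies by at least $\gamma/2$ on $\{r-1,r,r+1\}$ or on $\{r,r+1,r+2\}$. We show that $\mathcal A$ has conditional probability at least $\Lambda^{-C}$.

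If the values in positions $r$ and $r+1$ differ by at least $\gamma/2$, then $\mathcal A$ is certain. Otherwise we may assume by symmetry that their average exceeds every low value by at least $\gamma/2$. Then neither item is low, and it suffices that a low item occupy position $r-1$ or $r+2$.

If the right window holds at least $k+1$ low items, one of them comes first with probability at least $(k+1)/\ell\ge c\Lambda^{-3}$, by~(\ref{eq:mono}). If it holds at most $k$, the positions before $r$ hold at most $2k-1$ items that are not low. Then $k\ge1$, and at least $k$ of the top $3k$ items of the left window are low. By Lemma~\ref{LEM:geo}(c), applied to the tame permutation, these $3k$ items have values between
$$
\theta_{r-3k}-\frac{2(\Lambda+2)}w\quad\text{and}\quad\theta_{r-1}+\frac{2(\Lambda+2)}w ,
$$
an interval of length at most $5/k$. By~(\ref{eq:mono}), the top item is last in the window with probability at least $1/\ell$. Given this, each of the other $3k-1$ lies in the last $4k$ positions with probability at least $k/\ell$, again by~(\ref{eq:mono}). Exchanging it with the top item costs a factor of at most $e^{20}$. So a low item is last with probability at least $e^{-20}k^2/\ell^2\ge c\Lambda^{-6}$.

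Any random variable $g$ satisfies $\E g^2\le3(\E[g^2;\mathcal A]+\Var g)/P(\mathcal A)$. Apply this conditionally to $g_r$. On $\mathcal A$ we have $V_{r-1}+V_r\ge\gamma^2/80$, so~(\ref{eq:J}) controls the first term. The two windows are independent lists with gaps at least $2/\ell^2$, so the conditional variance has mean at most $\ell^2F_r$. The conditionings that admit no tame permutation have probability at most $n^2e^{-\Lambda}$. Therefore
$$
u_r^2\le\Lambda^Cw^2(J_{r-1}+J_r+F_r)+4ne^{-\Lambda/2}\|f\|_4^2 .
$$
Taking the best of the $k+1\ge w/\Lambda$ values of $r$ proves~(\ref{eq:hardy}).

\emph{Step 3: localization.}
We use a discrete form of the IMS localization formula for Schr\"odinger operators. Let $f$ have mean zero and solve $\mathcal Lf=\phi-\E\phi$. The operator $e^{-s\mathcal L}-\E$ has norm at most $e^{-2s/n^2}$ on $L^2$ and at most $2$ on $L^\infty$. Interpolating and integrating over $s$ gives $\|f\|_4\le Cn^2\|\phi\|_\infty$.

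Let $\chi_j$ be the piecewise linear function that is $1$ at $t_j$ and $0$ at the other nodes, and put $\phi_j=\sum_r\chi_j(r)g_r$. Then $\phi_0=\phi_N=0$, the $\phi_j$ sum to $\phi-\E\phi$, and $\phi_j$ has conditional mean zero given $\sigma$ outside $I_j$. Hence
\begin{equation}\label{eq:cs}
(\Var\phi)^2=\Big(\sum_j\langle\phi,\phi_j\rangle\Big)^2\le\sum_j\E\Var_j\phi\ \sum_j\|\phi_j\|^2 .
\end{equation}
Put $K_{r,s}=\sum_j\chi_j(r)\chi_j(s)\in[0,1]$. Since $J_r\ge0$, and $\langle g_r,g_s\rangle\ge0$ for $|r-s|\ge2$,
$$
\sum_j\|\phi_j\|^2\le\sum_r(J_r+F_r)+\sum_ru_r^2\Big(K_{r,r}-\frac{K_{r-1,r}+K_{r,r+1}}2\Big).
$$
The last coefficient vanishes except at the nodes. At $t_j$ it is the average of the reciprocal lengths of the two adjacent intervals, which is at most $C\Lambda^2/w(t_j)$.

Now apply~(\ref{eq:hardy}) at each node. A given $r$ satisfies $|r-t_j|\le\Lambda^3w(t_j)$ for $O(\Lambda^5)$ nodes in each dyadic range of $w(t_j)$. By~(\ref{eq:square}),
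$\sum_j\|\phi_j\|^2\le\Lambda^C\Var\phi+n^Ce^{-\Lambda/2}\|\phi\|_\infty^2$.
Either $\Var\phi$ is below this error term, or~(\ref{eq:cs}) gives the result.
\end{proof}

We need two consequences. The first says that the normalizing constant factors across a stretch of large span.

\begin{thm}\label{THM:factor}
Fix $b\in(0,1)$. Suppose that a list consists of three consecutive intervals of ranks $A,U,Y$, where $U$ has span at least $n^b$. For large $n$,
$$
\Big|\ln\frac{Z(AUY)\,Z(U)}{Z(AU)\,Z(UY)}\Big|\le\exp(-n^{cb}).
$$
\end{thm}

\begin{proof}
Consider any list $R$ of span at least $n^b$. Its mesh has $N>n^b$, by Lemma~\ref{LEM:geo}(d). Let $\phi_j=\pi(\sigma(1)=1\mid S_{t_j})$. Only the term $\Var_j$ survives when Theorem~\ref{THM:block} is applied to $\phi_j$. By the Markov property,
$$
\E\Var_j\phi_j\le\E\Var(\phi_j\mid S_{t_{j+1}})=\Var\phi_j-\Var\phi_{j+1}.
$$
It follows that $\Var\phi_{N-1}\le e^{-(N-2)/\Lambda^C}+n^Ce^{-\Lambda/2}$. Take $\Lambda=n^{b/(2C)}$. Since $t_{N-1}=m-1$, the events $\sigma(1)=1$ and $\sigma(m)=m$ have covariance at most $\exp(-n^{cb})$ in absolute value. Each has probability at least $1/n$. The ratio of their joint probability to the product of their probabilities is
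$$
\frac{Z(R)\,Z(R\setminus\{1,m\})}{Z(R\setminus\{1\})\,Z(R\setminus\{m\})}.
$$
Multiply these ratios over the at most $n^2$ lists formed from a nonempty upper part of $A$, all of $U$, and a nonempty lower part of $Y$. The product telescopes. Decreasing $c$ absorbs the powers of $n$.
\end{proof}

A \emph{transposition step} chooses $I_j$ with probability $|I_j|/(2n)$, and does nothing with the remaining probability. It then chooses two distinct uniform positions in $I_j$ and resamples their order by heat bath. Each position is chosen with probability between $1/n$ and $2/n$. Let $\mathcal E$ be the Dirichlet form of this step.

\begin{lem}\label{LEM:swap}
$\Var\phi\le n\Lambda^C\mathcal E(\phi)+n^Ce^{-\Lambda/2}\|\phi\|_\infty^2$.
\end{lem}

\begin{proof}
Condition on $\sigma$ outside $I_j$ and let $k=|I_j|$. By Theorem~\ref{THM:block} and Lemma~\ref{LEM:geo}(a), it suffices to show that $\mathcal K=\sum_{s<t\in I_j}E_{s,t}$ has gap at least $ck$ whenever a tame permutation is consistent with the conditioning. For bounded $k$ this follows from Step~1.

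Otherwise $k\le Cw(t_j)/\Lambda^2$, and the items in $I_j$ have values within $C\Lambda/w(t_j)$ of each other. The six orders on any three positions then have weights within a factor $1+C/\Lambda$. We follow Caputo~\cite{caputo}. Let $\mathcal K_\tau$ be the part of $\mathcal K$ inside a triple $\tau$. For equal weights its gap on the six orders is $3/2$, so here it is at least $5/4$. Projections on disjoint pairs commute, and therefore
$$
\mathcal K^2\ \ge\ \sum_\tau\mathcal K_\tau^2-(k-3)\mathcal K\ \ge\ \big[\tfrac54(k-2)-(k-3)\big]\mathcal K=\tfrac{k+2}4\,\mathcal K .
$$
\end{proof}

\section{Lists of Small Span}\label{SEC:S}

\begin{thm}\label{THM:short}
There is an absolute constant $a>0$ such that a list with $m\le n$ items and span at most $n^a$ can be sampled exactly in expected time $O(m+n^{1-a})$.
\end{thm}

The proof occupies this section. Constants in $O(\cdot)$ may depend on $a$, but constants written $C$ do not.

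\subsection{Labels}

This subsection applies to any list and any fixed $a\in(0,1)$. Put
$$
\Lambda=100\ln n,\qquad \epsilon=n^{-a},\qquad D=\lceil100/a\rceil .
$$
Divide the positions into \emph{blocks}, the intervals of the $(\Lambda/\epsilon^4)$-mesh. Divide the items of each cell $[i_0,i_1]$ into \emph{groups} as follows. Walk from each end of $[\theta_{i_0},\theta_{i_1}]$ toward its midpoint, taking a step of length $\epsilon^4\max(\eta/\Lambda,1/n)$ when at distance $\eta$ from that end. The items met in one step, up to the midpoint, form a group $G$, and $\omega_G$ denotes the length of the step. (A cell of equal values is one group, with $\omega_G=\epsilon^4/n$.) Each cell contains $O(\epsilon^{-4}\ln^2n)$ groups and meets $O(\epsilon^{-4}\ln^2n)$ blocks.

Write $\theta_i=\theta_G+\omega_Gx_i$ for $i\in G$, and $t=t_B+\ell_By_t$ for $t$ in a block $B$. Here $x_i,y_t\in[0,1]$, the first position of $B$ is $t_B$, and $\ell_B=|B|-1$. Call $G\times B$, and each pair in it, \emph{regular} if it contains an admissible pair. By Lemma~\ref{LEM:geo}(b), $G$ and $B$ then lie within $O(\ln^2n)$ cells of each other. We also have
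\begin{equation}\label{eq:small}
\omega_G|t_B-i_0|,\quad \mu:=\omega_G\ell_B,\quad \ell_B|\theta_G-\theta_{t_B}|\quad\text{are all }O(\epsilon^4).
\end{equation}
To see this, let $(i,t)\in G\times B$ be admissible and put $\eta=\min(\theta_i-\theta_{i_0},\theta_{i_1}-\theta_i)$. The cell has at most $1/\eta$ items, so $|t-i_0|\le(\Lambda+1)/\eta$ and $w(i_0)\le\lceil1/\eta\rceil$. Since $w$ is Lipschitz, all of $B$ lies within $\min(n,C\Lambda/\eta)$ of $i_0$. This gives the first two bounds. The third follows from the second and Lemma~\ref{LEM:geo}(c).

Apart from terms that depend only on $i$ or only on $t$, which do not affect $\pi$, the exponent $\theta_it$ equals
$$
\theta_Gt_B+\omega_G(t_B-i_0)x_i+\ell_B(\theta_G-\theta_{t_B})y_t+\mu x_iy_t .
$$
Put $\xi=\mu(\epsilon^{-1}+x_i)(\epsilon^{-1}+y_t)=O(\epsilon^2)$ and expand $e^\xi$ as a power series. The weight of a regular pair becomes
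\begin{equation}\label{eq:series}
\sum_{j\ge0}c_k\,u_k(x_i)\,v_k(y_t),\qquad k=(G,B,j).
\end{equation}
Here $c_k\ge0$, and $u_k$ and $v_k$ are constant multiples of functions $(1+\epsilon x)^je^{\lambda x}$ with $\lambda=O(\epsilon^3)$. For $j\le D$ we normalize them to take values in $[1-O(\epsilon),1]$. The triples $k$ with $j\le D$ and $c_k>0$ are called \emph{labels}.

Given $\sigma$, let each regular pair independently choose a term of~(\ref{eq:series}) with probability proportional to its size. Thus $j$ is Poisson with mean $\xi$. If $j\le D$, the pair receives label $k$. All remaining pairs, regular or not, are \emph{exceptional}. The \emph{summary} of the labeled permutation is $(T,X)$, where $T_k$ counts the pairs with label $k$ and $X$ is the set of exceptional pairs. We also write $\pi$ for its distribution.

If $\sigma$ has $l\ge1$ pairs that are not regular, some transposition multiplies its weight by more than $n^{100}$ and leaves at least $l-2$ such pairs. By induction, at least $l$ such pairs occur with probability at most $n^{-49l}$. A regular pair has $j>D$ with probability at most $n^{-100}$. Hence
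\begin{equation}\label{eq:tail}
\pi(|X|\ge l)\le2n^{-24l}.
\end{equation}

Given $(T,X)$, create $T_k$ \emph{slots} for each label $k$. Match the nonexceptional items of each group to the slots of that group, with weights $u_k(x_i)$. Independently match the nonexceptional positions of each block to the slots of that block, with weights $v_k(y_t)$. Each labeled permutation with summary $(T,X)$ arises in exactly $\prod_kT_k!$ ways, so this procedure gives the correct conditional distribution. \emph{Lemma~\ref{LEM:partner} applies to all of these matchings.} If $\alpha_G$ and $\beta_B$ are the corresponding permanents, then
\begin{equation}\label{eq:weight}
\pi(T,X)\ \propto\ e(X)\prod_k\frac{c_k^{T_k}}{T_k!}\prod_G\alpha_G\prod_B\beta_B ,
\end{equation}
where $e(X)$ is the product of the explicit weights of the exceptional pairs. A permanent with at most $d$ distinct columns can be computed in time $(n+1)^dn^C$, by adding one row at a time and recording how often each column has been used.

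\begin{lem}\label{LEM:Z}
For each fixed $a\in(0,1)$, large $n$, and $0<\delta<1$, the constant $Z$ of any list can be computed deterministically to relative error $\delta$ in time $\exp(n^{10a})\,\delta^{-1/4}$.
\end{lem}

\begin{proof}
By~(\ref{eq:tail}), it suffices to sum over $n^C\delta^{-1/4}$ sets $X$. For each $X$, assign labels to the other items in increasing order, recording only the counts. When no later group is regular with a block $B$, multiply by $\beta_B$ (which is zero if $B$ has the wrong number of slots) and forget the counts of $B$. At most $\epsilon^{-9}$ counts are recorded at any time.
\end{proof}

\subsection{Sampling the summary}

Now suppose that the span is at most $n^a$. There are then at most $d:=\lceil n^{10a}\rceil$ labels. A \emph{table} is a vector $T$ for which $(T,\emptyset)$ is a summary. The tables are the integer points of the transportation polytope defined by $T\ge0$ and the sizes of the groups and blocks.

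We first estimate $\pi(T,\emptyset)$ crudely by matrix scaling, as in~\cite{lsw}.

\begin{lem}\label{LEM:phi}
There is a function $\Phi$ on tables that differs from $\ln\pi(T,\emptyset)$ by a constant plus an error of at most $Cd\ln n$. After $O(m)$ preprocessing, we can deterministically evaluate $\Phi$, and find a table $T^0$ with $\pi(T^0,\emptyset)\ge n^{-Cd}$, in time $\sqrt n\,d^C$.
\end{lem}

\begin{proof}
For $T$ in the polytope, with $k$ ranging over the labels of $G$, let
$$
\Psi_G(T)=\min_z\Big\{\sum_{i\in G}\ln\sum_kT_ku_k(x_i)e^{z_k}-\sum_kT_kz_k\Big\}.
$$
This is a minimum of concave functions, so it is concave. The minimizer satisfies the matrix scaling equations. As the $u_k$ are close to $1$, these equations allow us to restrict $z$ to $[-1,1]^d$. So $\Psi_G$ is $C$-Lipschitz in the $\ell^1$ norm.

For a table $T$, the scaled matrix of items against slots is doubly stochastic and has permanent $\alpha_Ge^{-\Psi_G}$. By the theorem of Egorychev and Falikman~\cite{ef}, a doubly stochastic matrix of order $l$ has permanent at least $l!/l^l\ge e^{-l}$. In the other direction, we bound one term of $\prod_i\sum_kT_ku_k(x_i)e^{z_k}$ by the whole product and use Stirling's formula. This gives
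$$
1\le\alpha_G\,e^{|G|-\Psi_G}\le(e\sqrt n)^d .
$$
Define $\Psi_B$ in the same way. By~(\ref{eq:weight}), the concave function
$\sum_kT_k\ln(c_k/T_k)+\sum_G\Psi_G+\sum_B\Psi_B$
has the required accuracy.

To evaluate it quickly, place the $x_i$ of each group in bins of width $n^{-1/2}$ and replace each by the mean of its bin. Do the same for the $y_t$. The second derivative of each logarithm is $O(1)$, so the total error is $O(1)$. Each objective now has $O(\sqrt n)$ terms. The ellipsoid method optimizes a convex or concave function on an explicit polytope with a number of approximate evaluations polynomial in the input size and in the logarithm of range over accuracy~\cite{gls}. Use it to compute the binned function to within $1$, and call the result $\Phi$.

The range on the polytope is polynomial in $n$, because regular pairs have $|\theta_i-\theta_t|=O(\Lambda)$ and every label has probability at least $n^{-O(1)}$. So the same method finds a maximizer to within $1$. By integrality of bipartite flows, we can round it to a table, moving each coordinate by at most $1$, without decreasing $\sum_kT_k\ln c_k$. The other terms change by at most $Cd\ln n$. Finally, there are at most $(n+1)^d$ tables and $\pi(X=\emptyset)\ge1/2$.
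\end{proof}

Let $M=C_0d$, where $C_0$ is a sufficiently large absolute integer. Call a table \emph{heavy} if $\Phi(T)\ge\Phi(T^0)-20M\ln n$. Then $\pi(T^0,\emptyset)\ge n^{-M}$, each heavy table has probability at least $n^{-22M}$, and the other tables together have probability at most $n^{-19M}$.

Define the \emph{summary chain} as follows. Draw a labeled permutation given the current summary. Apply a transposition step with parameter $\Lambda':=200M\ln n$, and redraw the labels of the two pairs involved. Record the new summary. Only these two pairs need to be generated, which takes at most four calls to Lemma~\ref{LEM:partner}.

The step on labeled permutations is an average of conditional expectations. Hence the summary chain is reversible and positive semidefinite, and its Dirichlet form is that of the labeled step. Lemma~\ref{LEM:swap} remains valid for functions $\phi$ of labeled permutations. Indeed, it applies to $\E[\phi\mid\sigma]$, whose Dirichlet form is at most $\mathcal E(\phi)$ by convexity. The remaining term $\E\Var(\phi\mid\sigma)$ is at most $2n\mathcal E(\phi)$, since the labels are independent given $\sigma$ and each is redrawn with probability at least $1/n$.

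Start the chain at $(T^0,\emptyset)$, and let $f_s$ be its density with respect to $\pi$ after $s$ steps. Then $\|f_s\|_\infty\le n^M$ and $\Var f_{s+1}\le\Var f_s-\mathcal E(f_s)$. Choose an integer $Q$ with $d\le Q\le n^{Ca}$ that is a sufficiently large power of $\lceil\Lambda'\rceil$. It exceeds $M$ and the number of intervals $I_j$, and Lemma~\ref{LEM:swap} gives
$$
\Var f_{nQ}\le n^{-70M}.
$$
Thus $|f_{nQ}-1|\le n^{-24M}$ at every heavy table.

A \emph{run} consists of $nQ$ steps, and is abandoned if ever $|X|>M$. By~(\ref{eq:tail}) and the bound on $f_s$, this happens with probability at most $n^{-20M}$. If $T$ is heavy, let $q(T)$ be the probability that a run ends at $(T,\emptyset)$. Otherwise let $q(T)=0$. Put $\hat\pi(T)=\pi((T,\emptyset)\mid|X|\le M)$ and $\zeta=n^{-10M}$. The estimates above give
$$
\Delta(T):=(1+\zeta)\hat\pi(T)-q(T)\ge0,\qquad\sum_T\Delta(T)\le2\zeta .
$$

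\begin{center}
\begin{tabular}{|l|}
\hline
{\bf Exact Table}\\ \\
{\bf Repeat}\\
\tab {\bf With} probability $1/(1+2\zeta)$\\
\tab\tab {\bf Perform} a run\\
\tab\tab {\bf Return} $T$ if it ends at $(T,\emptyset)$ with $T$ heavy\\
\tab {\bf Else}\\
\tab\tab {\bf Compute} $\Delta$ exactly\\
\tab\tab {\bf Return} $T$ with probability $\Delta(T)/(2\zeta)$\\
\hline
\end{tabular}
\end{center}

An iteration returns $T$ with probability $(1+\zeta)\hat\pi(T)/(1+2\zeta)$. So it succeeds with probability at least $1/2$, and the output has distribution $\pi(\cdot\mid X=\emptyset)$. There are at most $(n+1)^d(n^2+1)^M$ summaries with $|X|\le M$. Their transition probabilities are sums of polynomially many terms, each an explicit multiple of a ratio of weights~(\ref{eq:weight}), with two pairs deleted in the numerator. Hence $\Delta$ can be computed in time $n^{4M}$, and the slow branch contributes $o(1)$ expected time.

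Expand $T$ into a permutation by Lemma~\ref{LEM:partner}, in expected time $O(m)$. The result $\sigma$ has probability proportional to $\pi(\sigma)\pi(X=\emptyset\mid\sigma)$. Accept it with probability $(1-n^{-99})/\pi(X=\emptyset\mid\sigma)$, which takes time $O(m)$ to compute, and start again on rejection. We now have a sample from $\pi$ conditioned on all pairs being regular. Lemma~\ref{LEM:recycle} removes the conditioning.

\subsection{Performing a run in sublinear time}

The next lemma completes the proof of Theorem~\ref{THM:short}. It simulates many steps at once, an idea used for population protocols in~\cite{batch}.

\begin{lem}
If $a$ is a sufficiently small absolute constant, a run can be simulated exactly in expected time $O(n^{1-a})$.
\end{lem}

\begin{proof}
A step consists of \emph{draws} and \emph{tosses}. A draw selects a uniform member of a population: the positions of some $I_j$, the available positions or slots of a block $B$, or the available items or slots of a group $G$. The \emph{nominal size} of the population is $|I_j|$, $|B|$, or $|G|$. The tosses are the choice of $I_j$, the tests in Lemma~\ref{LEM:partner}, the choice of order, and the choice of new labels.

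\emph{Types.} Put $\delta=Q^{-8}$, and call a population large if its nominal size is at least $\delta n$. The type of a slot is its label. Divide the positions into types by cutting at the ends of all blocks and all $I_j$, and at the multiples of $\delta^2n$. Divide each large group into types on which $\theta$ varies by at most $\delta^2/n$. Since a group lies in a cell, $O(\delta^{-3})$ types suffice for it.

In large groups and blocks, the types determine $x_i$ and $y_t$ to within $O(\delta)$. So they determine the probabilities of the tests and of the labels to within $O(\delta)$. The order of items $i,i'$ in positions $s,t$ is chosen by a logistic function of $(\theta_i-\theta_{i'})(t-s)$. If the types of $s$ and $t$ are at distance at least $\delta n$, they determine $t-s$ to relative error $O(\delta)$. Then this probability too is determined to within $O(\delta)$.

\emph{The skeleton.} Divide the run into phases of $\lfloor\sqrt n\rfloor$ steps. At the start of a phase, build a tree whose nodes record the types drawn and the toss outcomes so far in a step. Give its edges the following probabilities.
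\begin{itemize}
\item At a draw from a large population of nominal size $N$, give type $\tau$ probability $(N_\tau-3\sqrt n)_+/N$, where $N_\tau$ is its count at the start of the phase.
\item At a toss, give each outcome a lower bound on its probability that is valid for all members of the recorded types and accurate to within $O(\delta)$. Give probability zero to creating an exceptional pair.
\item Allow no edges out of a node that calls for a draw from a small population, that records types of $s$ and $t$ at distance below $\delta n$, or that has depth $k_0$ and is not the end of a step.
\end{itemize}
The probability missing at a node, before the step has ended, is the probability of an \emph{exit} there.

By Lemma~\ref{LEM:partner} with $\eta=O(\epsilon)$, and since $\delta\ge\epsilon^C$, we can choose an \emph{absolute} constant $k_0$ so that a step exceeds depth $k_0$ with probability $O(\delta)$. The tree then has $O(n^{Ca})$ nodes. Fix $a$ so small that $1/\delta$ and the time to build the tree are $O(n^{1/20})$.

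Throughout the phase, the probability assigned to a type is at most the true probability of drawing a member of that type that is not exceptional and has not been met earlier in the step. We may therefore simulate a step by first following the tree. If we reach the end of the step, then $X$ is unchanged and the path determines the change in $T$. If we exit, we choose the actual members uniformly from the eligible members of the recorded types. We then make the current choice from its residual distribution, and finish the step in the ordinary way. This is exact, because the probabilities in the tree do not depend on which members are chosen.

\emph{The number of exits.} In any permutation, $O(Q\delta n)$ positions lie in a small $I_j$, lie in a small block, or hold an item of a small group. So exits at small populations have probability $O(Q\delta)$. The same bound holds for exits caused by nearby $s$ and $t$. Exits caused by depth or by the slack in a toss have probability $O(\delta)$. Exits at draws from large populations have probability $O(n^{-1/3})$.

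Every other exit creates an exceptional pair. The number of these in a run is at most $M+2$ plus twice the number of steps that choose an exceptional position. Its expectation is $O(Q^2)$. In total we expect $O(nQ^2\delta)$ exits.

\emph{The cost.} Within a phase, the paths through the tree are independent and identically distributed. Draw the geometric waiting time to the next exit, truncated at the end of the phase. The intervening steps have $O(Q^4)$ possible effects on $T$, so their total effect is obtained from one multinomial variate. A binomial variate takes $O(1)$ expected time~\cite{devroye}. Find the exit node by binary search in a cumulative table.

Each exit costs $O(Q^5)$ in expectation, together with $O(n^{1/10})$ more if it occurs at a draw from a large population. The total expected time is
$$
O\big(nQ^7\delta+nQ\,n^{-1/3}n^{1/10}+\sqrt n\,Q\,n^{1/20}\big)=O(n^{1-a}).
$$
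\end{proof}

\section{The General Procedure}\label{SEC:G}

Take $a$ from Theorem~\ref{THM:short}, and put $b=a/3$ and $L=\lceil n^b\rceil$. To \emph{cut} a list at $t$ is to sample $S_t$, after which the two sides can be treated independently. This is an instance of probabilistic divide and conquer~\cite{ad}.

Find $2L$ barriers greedily on each side of the cut, working outward. Write the list as $A\,U\,W\,U'A'$, where $W$ extends through the first $L$ barriers on each side, and $U$ and $U'$ extend through the next $L$. If a side has fewer than $2L$ barriers, put all of that side in $W$. The \emph{window} is $UWU'$, and its span is at most $4L+1$. Call a permutation \emph{good} if $S_t=A\cup U\cup Y$ for some $Y\subseteq W$. By Lemma~\ref{LEM:geo}(a) and (b), every $(100\ln n)$-tame permutation is good.

\begin{lem}\label{LEM:cut}
We can sample $S_t$ from $\pi(\cdot\mid\text{good})$, and leave the two sides sorted in place, in expected time $O(|UWU'|+n^{1-a})$.
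\end{lem}

\begin{proof}
Sample the window alone by Theorem~\ref{THM:short}, and repeat until its first $t-|A|$ items form a set $U\cup Y$ with $Y\subseteq W$. All tame permutations of the window qualify, so we expect $O(1)$ repetitions. Put $Y'=W\setminus Y$. The ratio of the desired probability of $Y$ to its probability under this proposal is proportional to
$$
\rho(Y)=\frac{Z(AUY)\,Z(U)}{Z(AU)\,Z(UY)}\cdot\frac{Z(Y'U'A')\,Z(U')}{Z(U'A')\,Z(Y'U')}.
$$
By Theorem~\ref{THM:factor}, $|\rho(Y)-1|\le\zeta:=\exp(-n^{cb})$ for every $Y$. (The factor of a side with fewer than $2L$ barriers equals $1$.)

Draw $\upsilon$ uniformly from $[0,1]$ and accept if $\upsilon\le(1-\zeta)\rho(Y)$. If $\upsilon\le1-2\zeta$, we accept without further work. Otherwise compute $\rho(Y)$ to accuracy $2^{-k}\zeta$ for $k=1,2,\ldots$ until the comparison is decided. Stage $k$ is reached with probability $O(2^{-k}\zeta)$. By Lemma~\ref{LEM:Z}, used with $cb/20$ in place of $a$, it costs $O((2^k/\zeta)^{1/2})$. The expected cost of all stages is $o(1)$.

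Finally, rewrite $W$ as $Y$ followed by $Y'$, each in sorted order.
\end{proof}

\begin{center}
\begin{tabular}{|l|}
\hline
{\bf Sample a List of $n$ Items}\\ \\
{\bf If} $n\le n_0$, sample by enumeration and stop\\
{\bf Divide} the middle half of the ranks into $O(n^b)$ intervals of size $\le n^{1-b}$\\
{\bf If} one of them contains $4L$ disjoint barriers\\
\tab {\bf Cut} after the first $2L$ of these barriers\\
\tab {\bf Sample} both sides recursively\\
{\bf Else}\\
\tab {\bf Cut} off the first $\lceil n/4\rceil$ positions\\
\tab {\bf Cut} off the last $\lceil n/4\rceil$ positions of what remains\\
\tab {\bf Sample} the middle part by Theorem~\ref{THM:short}\\
\tab {\bf Sample} the two outer parts recursively\\
\hline
\end{tabular}
\end{center}

Here $n_0$ is a sufficiently large absolute constant. Each cut uses Lemma~\ref{LEM:cut}. Once both sides of a cut have been sampled, we apply Lemma~\ref{LEM:recycle} with $\mathcal G$ the set of good permutations. If the attempt fails, we sort the list again and repeat that cut. Each recursive call uses its own size as the parameter $n$.

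\smallskip
\begin{proof}{\bf of Theorem~\ref{THM:main}.}
By induction and conditional independence, a cut followed by exact samples of both sides gives $\pi(\cdot\mid\text{good})$. Lemma~\ref{LEM:recycle} turns this into $\pi$.

The search for barriers costs $O(n^bL\ln n)$. In the first case the window lies inside one of the intervals, so the cut costs $O(n^{1-b})$. In the second case each cut costs $O(n)$. The middle half of the ranks then has span $O(n^bL)$, and the two cuts increase the span of the middle part by $O(L)$. Its span is therefore $O(n^{2b})\le n^a$, so Theorem~\ref{THM:short} applies and costs $O(n)$.

Let $F(n)$ be the supremum of the expected time over lists of $n$ items. For $n>n_0$,
$$
F(n)\le(1+Cn^{-4})\max\Big\{Cn^{1-b}+\max_{n/4\le t\le3n/4}[F(t)+F(n-t)],\ \ Cn+2F(\lceil n/4\rceil)\Big\}.
$$
For these $t$ we have $t^{1-b}+(n-t)^{1-b}\ge(1+c)n^{1-b}$. Induction now gives $F(n)\le C'(2n-n^{1-b})$ for a sufficiently large absolute constant $C'$.
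\end{proof}

\section{Applications}\label{SEC:A}

\paragraph{Self-organizing lists}
Theorem~\ref{THM:main} covers the weights $p_i\propto r^i$ of~\cite{fh} uniformly in $0<r\le1$, even when $r$ depends on $n$. It also covers Zipf weights and weights with ties or large gaps. The position of an independently requested item in the output is an exact sample of the stationary access time. Coester~\cite{coester} showed that the mean of this access time is within $1$ of the static optimum; the sampler gives access to its whole distribution.

\paragraph{The Mallows model with Spearman's distance}
This model~\cite{mallows} gives $\sigma$ weight $\exp\{-\beta\sum_t(\sigma(t)-t)^2\}$. Expanding the square shows that it is $\pi$ with $\theta_i=2\beta i$. It can therefore be sampled exactly in $O(n)$ expected time, uniformly in $\beta$.

\paragraph{Paired comparisons and linear scores}
Suppose that player $i$ beats player $j$ with probability $p_i/(p_i+p_j)$, independently over pairs. Conditional on the tournament being transitive, the ranking has distribution $\pi$. Equivalently, $\pi$ is the general exponential tilt of the uniform distribution on the vertices of the permutahedron. After one sort of the parameters, each exact sample takes linear expected time.

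\section{Conclusion}

The MA1 distribution can be sampled exactly in time proportional to the size of the output, whatever the weights. The linear behavior seen in the experiments of Fill and Huber is thus available for the whole family, with no dependence on the weights in the constant. A Markov chain does appear in the algorithm, but it runs on a table of counts, and most of its steps are never carried out individually.

Three limitations remain. The running time is correlated with the output, so the algorithm lacks the interruptibility of the randomness recycler. The exponent $a$ is extremely small, so the theorem settles the order of the running time without providing a practical method. Finally, Theorem~\ref{THM:block} uses the equal spacing of the positions in its three item calculation. We do not know whether linear time is possible for weights $\exp\{\sum_ty_t\theta_{\sigma(t)}\}$ with arbitrary $y_t$.

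\end{document}
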